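\documentclass[10pt]{article}

\usepackage[margin=1.4in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{notation*}{Notation}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Stability and Instability of Locality\\ in Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the min-cost network flow problem, decay of correlation is easiest to verify for uniform costs, that is, when all edges carry the same quadratic cost. We determine what it then implies for costs with condition number $Q>1$. Decay itself survives, on every family of graphs, but its rate can collapse. Let $q=(\sqrt Q-1)/(\sqrt Q+1)$. On graphs of bounded degree, decay $r^{-a}$ at distance $r$ for uniform costs implies decay $O(q^{\log^* r})$, where $\log^*$ is the iterated logarithm. For every $a>0$ we construct graphs of degree at most $8$ on which this bound is attained up to a constant factor. It is attained, at suitable external flows, by any non-quadratic well-conditioned cost placed on all the edges. We also find the sharp bounds for stretched exponential decay and for graphs of unbounded degree. Exponential decay can become polynomial when degrees are bounded, and as slow as $q^{\log^* r}$ when they are not. As a consequence, an arbitrarily small relative change in the costs can raise the number of coordinates that must be updated to reoptimize to accuracy $\varepsilon$ from polynomial in $1/\varepsilon$ to exponential in a power of $1/\varepsilon$.
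\end{abstract}

\section{Introduction}
\label{sec:intro}

A network optimization problem is local if a change of the data at one site has little effect on the optimal solution far from that site. Locality makes it possible to approximate the new solution by revising a small part of the old one, and the rate at which the effect decays determines how small this part can be.

Rebeschini and Tatikonda \cite{RT} developed this idea for the min-cost network flow problem. They call the derivative of the optimal flow with respect to the external flow a correlation. It is an electrical current, whose conductances are the inverse second derivatives of the costs at the optimum. On expanders they prove that it decays exponentially with the distance. On grid-like graphs they conjecture polynomial decay, relying on simulations and on the asymptotics of the Green's function of the lattice.

The conductances depend on the optimal flow, and usually all that is known about them is that their ratios are bounded by the condition number $Q$ of the costs. Explicit calculations, by contrast, are mostly available for equal conductances. A spectral gap closes this divide, because it changes by at most a factor $Q$. The later general theorems work in a similar way. Brown, Rossi, Solovey, Wolf and Pavone \cite{Brown} prove exponential decay for linearly constrained convex problems, at a rate that in the case of flows is governed by the condition number of the weighted Laplacian. Shin, Anitescu and Zavala \cite{SAZ} treat nonlinear programs under regularity conditions that play the same role. For flows on bounded-degree graphs whose spectral gap tends to zero, these results give no uniform decay. On lattices one can turn to elliptic regularity \cite{Delmotte,GO}, which uses volume doubling and Poincar\'e inequalities. On general graphs, localization of currents is known on average over the perturbed edge \cite{SRS}.

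This paper asks how far the theory extends if geometric assumptions are dropped altogether. Suppose only that the correlation decays, at a known rate and from every edge, when the costs are uniform. What follows for other well-conditioned costs? We give upper bounds, and examples which show that they are sharp. The results are summarized below, with $q:=(\sqrt Q-1)/(\sqrt Q+1)$. Definitions are in Section~\ref{sec:setting} and proofs are in the appendices.

\textbf{1) Stability of locality.} In Section~\ref{sec:stability} we show that if the correlation tends to zero for uniform costs on a family of graphs, then it tends to zero uniformly over all costs with condition number at most $Q$, for every $Q$. No assumption is made on degrees, growth or expansion. The closest earlier work is that of Rossignol \cite{Ross}, who studied essentially this uniform property under the name \emph{homogeneous currents} and applied it to random resistor networks. Our result shows that the property does not depend on the interval in which the resistances range. The proof gains a factor $q$ at each of a sequence of rapidly growing distances. It starts from a change of variables that is standard in the theory of composite materials \cite{EM}.

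\textbf{2) Nested bridges.} In Section~\ref{sec:construction} we construct graphs on which no more than a factor $q$ is gained at each such distance. They are built from Wheatstone bridges. For uniform costs every bridge is balanced and isolates what lies behind it. For other costs the bridges can be unbalanced. Each then acts as the constant-resistance lattice section of circuit theory \cite{Zobel}, and passes a fraction $q^2$ of its energy to a much larger structure. The main task is to ensure that, for uniform costs, the correlation decays quickly from \emph{every} edge, including the edges of the bridges.

Bounded changes of conductances are known to affect the Liouville property \cite{TLyons,Benj} and the order of the mixing time \cite{DP}, whereas the elliptic Harnack inequality is stable \cite{BM}. There is also a literature on the decay inherited by the inverse of a matrix. Its positive results assume polynomial growth \cite{Jaffard,ShinSun}, and results of this type can fail under exponential growth \cite{Tessera}. We are not aware of earlier bounds or examples, of the kind given here, for currents or optimal flows.

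\textbf{3) Sharp rates and localized algorithms.} In Section~\ref{sec:rates} we combine the two results. If degrees are bounded, polynomial decay becomes $q^{\log^* r}$ in the worst case, stretched exponential decay becomes a power of $\log r$, and exponential decay becomes a power of $r$. If degrees are unrestricted, polynomial decay becomes $q^{\frac12\log^* r}$, and the other two become $q^{\log^* r}$. In five of these six cases the upper and lower bounds match up to a constant factor. In the remaining one, exponential decay with bounded degrees, the example needs a sufficiently large decay length, and the two exponents agree asymptotically as this length grows. We deduce a lower bound on the number of edges that any warm-start algorithm has to update.

\begin{notation*}
Graphs are finite, simple and connected, and their edges are oriented. Distances ignore the orientation. For edges $e,g$, let $d(e,g)$ be the least distance between an endpoint of $e$ and an endpoint of $g$. For an integer $r\ge1$, let $B(e,r):=\{g:d(e,g)<r\}$ and $F(e,r):=\{g:d(e,g)\ge r\}$. We write $\|x\|$ for the $\ell_2$-norm, $\|x\|_Y:=(\sum_{g\in Y}x_g^2)^{1/2}$, $\delta_e$ for a coordinate vector, and $M^+$ for the pseudoinverse of $M$. Products of vectors are entrywise. Logarithms are in base $2$, and $\log^* r$ is the number of times that $\log$ must be applied to $r$ to obtain a value at most $1$. We write $x_j\asymp y_j$ if the ratio stays between two positive constants for large $j$. For standard facts on electrical networks we refer to \cite{LP}.
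\end{notation*}

\section{Correlation and electrical currents}
\label{sec:setting}

Let $G=(V,E)$ be a graph with incidence matrix $A\in\mathbb R^{V\times E}$, so that $A\delta_e=\delta_u-\delta_v$ for $e=(u,v)$. Each edge $g$ has a twice continuously differentiable cost $f_g:\mathbb R\to\mathbb R$ with $\inf f_g''>0$. The \emph{condition number} of the costs is $\sup_{g,x}f_g''(x)/\inf_{g,x}f''_g(x)$, and it is always assumed to be finite. Costs with condition number $1$ are called \emph{uniform}. For an external flow $b\in\mathbb R^V$ whose entries sum to zero, let $x^\star(b)$ be the solution of
\begin{align*}
\text{minimize}\quad&\sum_{g\in E}f_g(x_g)\\
\text{subject to}\quad&Ax=b.
\end{align*}

Given conductances $w\in(0,\infty)^E$ and $W:=\operatorname{diag}(w)$, the unit current between the endpoints of $e$ is
$$
\iota^w_e:=WA^T(AWA^T)^+A\delta_e .
$$
It does not change if $w$ is multiplied by a constant. By \cite[Theorems 1 and 3]{RT}, the map $x^\star$ is continuously differentiable and
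\begin{equation}
\nabla_ex^\star(b):=\frac{d}{dt}x^\star(b+tA\delta_e)\Big|_{t=0}=\iota^w_e,
\qquad w_g=\frac1{f_g''(x^\star(b)_g)}.
\label{eq:sens}
\end{equation}
For uniform costs this vector is $\Pi\delta_e$, where $\Pi:=A^T(AA^T)^+A$ is the orthogonal projection onto the image of $A^T$.

We measure decay of correlation in the set-to-point sense of \cite[Corollary 2]{RT}.

\begin{definition}[Decay profile]
For a family of graphs $\mathcal G$ and $Q\ge1$, let
$$
\omega_{\mathcal G}(r;Q):=\sup\|\nabla_ex^\star(b)\|_{F(e,r)},
$$
where the supremum is over $G\in\mathcal G$, edges $e$, external flows $b$, and costs with condition number at most $Q$. For a single cost function $h$, let $\omega_{\mathcal G}(r;h)$ be the same supremum with $f_g=h$ for all $g$.
\end{definition}

These functions are non-increasing in $r$. If $h$ has condition number $Q$, then $\omega_{\mathcal G}(r;h)\le\omega_{\mathcal G}(r;Q)$. The profile also controls finite perturbations, since integrating \eqref{eq:sens} gives $\|x^\star(b+tA\delta_e)-x^\star(b)\|_{F(e,r)}\le|t|\,\omega_{\mathcal G}(r;Q)$. Throughout the paper,
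$$
s:=\sqrt Q,\qquad q:=\frac{s-1}{s+1}.
$$

\section{Stability of locality}
\label{sec:stability}

The first theorem transfers decay from uniform costs to all well-conditioned costs. It is proved in Appendix~\ref{app:upper}.

\begin{theorem}[Stability of locality]
\label{thm:upper}
Let $\mathcal G$ be any family of graphs and let $Q>1$. If $\omega_{\mathcal G}(r;1)\to0$ as $r\to\infty$, then $\omega_{\mathcal G}(r;Q)\to0$.

More precisely, put $\mathsf V(r):=2^{16^r}$. If all degrees are at most $k$, where $k\ge2$, one may instead put $\mathsf V(r):=k^r$. Let $K\ge1$, and let $r_0,r_1,\ldots$ be positive integers with
$$
r_{j+1}\ge2r_j\quad\text{and}\quad\omega_{\mathcal G}(r_{j+1}-r_j;1)\le\frac K{\mathsf V(r_j)}\qquad\text{for all }j\ge0.
$$
Then $\omega_{\mathcal G}(r_j;Q)\le Cq^j$ for all $j$, where $C$ depends only on $Q$ and $K$.
\end{theorem}

The idea is to regard each edge with a non-uniform conductance as a secondary source in the uniform network. The secondary sources outside $B(e,r_j)$ are handled together by an isometry, which produces the factor $q$. Those inside are handled one at a time, which is why the volume $\mathsf V(r_j)$ appears. Without a degree bound a ball can contain any number of edges. We show that nearly all the energy which a current dissipates in $B(e,r)$ still sits on a number of edges that is at most doubly exponential in $r$.

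\begin{remark}[Infinite graphs]
For bounded degrees the proof uses only the identities \eqref{eq:kirchhoff} below. These also hold for minimal (wired) currents on an infinite graph, with $\Pi$ the projection onto the closure of the gradients of finitely supported functions. Hence the theorem applies to minimal currents on infinite graphs of bounded degree as well.
\end{remark}

\section{Nested bridges}
\label{sec:construction}

Theorem~\ref{thm:upper} allows for the possibility that, at every scale, a huge number of secondary sources add up coherently. We now construct graphs on which they do. There are two versions. Given integers $1\le\ell_1<\ell_2<\cdots$, put $n_0:=0$ and, for $j\ge1$,
$$
n_j:=\ell_j\quad\text{(case I: bounded degree)},\qquad
n_j:=2^{\ell_j}\quad\text{(case II: arbitrary degree)}.
$$

\begin{theorem}[Nested bridges]
\label{thm:lower}
There are absolute constants $C_0\ge1$ and $c_0>0$ such that the following holds. For every sequence $(\ell_j)$ as above, and in either case, there is a family of graphs $\mathcal G=\{G_J:J\ge2\}$, with degrees at most $8$ in case I, that has these properties.
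\begin{enumerate}[(i)]
\item For all $r\ge1$,
$$
\omega_{\mathcal G}(r;1)\le C_02^{-r/C_0}+\max\{2^{-n_{j-1}}:j\ge1,\ C_0\ell_j\ge r\}.
$$
In case II the first term can be omitted.
\item For every cost function $h$ with condition number $Q>1$ and every $j\ge1$,
$$
\omega_{\mathcal G}(\ell_j;h)\ge c_0Q^{-1/4}q^j.
$$
\item For every $Q>1$ and $j,m\ge1$ there are quadratic costs with condition number $Q$ on $G_{j+1}$, and an edge $e$, such that for all $b$ and all sets $Y$ of at most $m$ edges,
$$
\|\nabla_ex^\star(b)\|_{E\setminus Y}\ge c_0Q^{-1/4}q^j-2\sqrt m\,4^{-n_j}.
$$
\end{enumerate}
\end{theorem}

We build $G_J$ in three steps: a weighted network $N$, a subdivision $H$ of $N$, and an unweighted graph that lies above $H$. Properties (i)--(iii) are verified in Appendix~\ref{app:lower}.

\subsection{The weighted network}

Let $X_j:=4^{n_j}$, so that $X_0=1$ and $X_j\ge4^j$. A \emph{cell of generation $j$} has two \emph{terminals} and consists of the following three parts, where $M:=(X_j/X_{j-1})^2$.

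\begin{itemize}
\item \emph{Chain.} There are \emph{junctions} $z_0,\ldots,z_M$. For $1\le i\le M$ there is a $4$-cycle $z_{i-1}u_iz_iu_i'$, called a \emph{bridge}. Its four edges, the \emph{arms}, have conductance $X_j^2$. The vertices $u_i,u_i'$ are its \emph{ports}.
\item \emph{Leads.} One terminal is joined to $z_0$ and the other to $z_M$, by edges of conductance $X_{j-1}^3$.
\item \emph{Tree.} Define levels $0=t_0<t_1<\cdots$, ending at $\log M$, by $t_{l+1}:=t_l+1$ in case I and by $t_{l+1}:=\min\{\log M,\lfloor3t_l/2\rfloor+1\}$ in case II. The nodes of depth $l$ are the dyadic subintervals of $(0,1]$ of length $2^{-t_l}$. For $l\ge1$, each is joined to the node of depth $l-1$ that contains it by an edge of conductance $X_{j-1}$. The leaf $(\frac{i-1}M,\frac iM]$ is identified with $z_i$.
\end{itemize}
Since $\log M\le4n_j$, the tree has depth $O(\ell_j)$ in both cases.

The network $N$ starts with a \emph{root edge} of conductance $1$, whose endpoints are the terminals of a cell of generation $1$. For $1\le j<J$, the two ports of each bridge of generation $j$ are the terminals of a new cell of generation $j+1$. We say that the bridge, or the root edge, \emph{carries} that cell. Bridges of generation $J$ carry nothing. All conductances are powers of $4$, and all degrees are at most $5$.

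The chain has effective conductance $X_j^2/M=X_{j-1}^2$, which matches the arms of the bridge that carries it. It thus divides the energy it receives among many bridges of much higher conductance. The tree takes little of this energy, and its purpose is to give the cell a small diameter. Below, an edge of high conductance will be replaced by many parallel edges, each of which has little influence on its own.

\subsection{Subdivision}

The network $H$ is obtained by replacing each edge $uv$ of $N$, of conductance $c$, with a path. Each vertex $v$ of $H$ receives an integer \emph{mass} $m(v)$. The conductance $c_{\bar g}$ of an edge $\bar g$ of $H$ is the larger of the masses of its endpoints.

In case I, the mass of a vertex of $N$ is four times the largest conductance of an edge of $N$ incident to it. The path that replaces $uv$ has a midpoint of mass $4c$. The vertices strictly between $u$ and the midpoint have masses $m(u),m(u)/2,\ldots,4c$, in this order, and the other half is defined in the same way from $v$. The first half has $\log(m(u)/(4c))+2$ edges, an even number, and its resistance is
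$$
\frac1{m(u)}+\Big(\frac1{m(u)}+\frac2{m(u)}+\cdots+\frac1{4c}\Big)=\frac1{2c}.
$$

In case II, the path has $2\ell$ edges, and its masses alternate as $1,2\ell c,1,\ldots,2\ell c,1$. Here $\ell:=\ell_j$ for a lead of generation $j$, and $\ell:=1$ for every other edge.

In both cases the path has even length and effective conductance exactly $c$, and each of its edges has conductance at least $c$. In particular $H$ is bipartite, and all vertices of $N$ lie in one class, which we call \emph{even}. We orient every edge of $H$ from its odd endpoint to its even endpoint.

\subsection{The unweighted graph}

To obtain $G_J$, replace each vertex $v$ of $H$ by the \emph{fiber} $\{v\}\times\mathbb Z/m(v)\mathbb Z$. If $\bar g$ joins $u$ and $v$ with $m(u)\le m(v)$, then $m(u)$ divides $m(v)$. Replace $\bar g$ by the \emph{bundle} of $c_{\bar g}=m(v)$ edges that join $(v,i)$ to $(u,i\bmod m(u))$, all oriented like $\bar g$. This completes case II.

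In case I, every mass is a power of $2$ and at least $4$. On each fiber we also place an arbitrarily oriented $3$-regular graph whose Laplacian has second smallest eigenvalue at least an absolute constant $\lambda>0$. Such graphs exist on every even number $m\ge4$ of vertices (see \cite{Friedman} for large $m$; for bounded $m$ any connected one will do), and they have diameter $O(\log m)$. A vertex above a vertex of $N$ lies on at most five bundle edges, and any other vertex lies on at most four. Hence all degrees are at most $8$.

\section{Sharp rates and localized algorithms}
\label{sec:rates}

The next theorem evaluates Theorems~\ref{thm:upper} and \ref{thm:lower} for three standard rates of decay. The proofs for this section are in Appendix~\ref{app:rates}.

\begin{theorem}[Sharp rates]
\label{thm:rates}
Let $\varphi(r)$ be an entry in the first column of the table, and let $\Phi(r)$ be one of the other two entries in its row.
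\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
uniform costs & bounded degree & arbitrary degree\\ \hline
$r^{-a}$, \ $a>0$ & $q^{\log^*r}$ & $q^{\frac12\log^*r}$\\
$2^{-r^\sigma}$, \ $0<\sigma<1$ & $(\log r)^{-\log(1/q)/\log(1/\sigma)}$ & $q^{\log^*r}$\\
$2^{-r/\xi}$, \ $\xi\ge1$ & $r^{-\theta}$ & $q^{\log^*r}$
\end{tabular}
\end{center}
\begin{enumerate}[(a)]
\item Let $\mathcal G$ be a family with $\omega_{\mathcal G}(r;1)=O(\varphi(r))$. For the middle column, assume that its degrees are at most $k$, where $k\ge2$. Then $\omega_{\mathcal G}(r;Q)=O(\Phi(r))$ for every $Q>1$.
\item There is a family $\mathcal G$, with degrees at most $8$ for the middle column, such that $\omega_{\mathcal G}(r;1)=O(\varphi(r))$, while $\omega_{\mathcal G}(r;h)=\Omega(\Phi(r))$ for every $Q>1$ and every cost function $h$ with condition number $Q$.
\end{enumerate}
For the entry $r^{-\theta}$, part (a) holds with $\theta=\log(1/q)/\log(3\xi\log k)$, and part (b) holds for $\xi\ge4C_0$ with $\theta=\log(1/q)/\log(\xi/(2C_0))$. All bounds hold for every sufficiently large $r$, with implied constants that do not depend on $r$.
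\end{theorem}

The graphs in part (b) do not depend on $h$. Consider the first row with bounded degrees, and take $a$ as large as desired. For the cost $x^2$, the correlation falls below $\varepsilon$ at distance $O(\varepsilon^{-1/a})$. For the cost $x^2+10^{-6}\cos x$, on the same graphs and in the worst case over $b$, the distance needed is a tower of twos of height $\log(1/\varepsilon)/\log(1/q)+O(1)$. By part (a), no bounded-degree family with polynomial decay for uniform costs needs a higher tower, apart from the additive constant.

This is compatible with the conjecture of \cite{RT} for grids. It shows that polynomial decay for unit conductances is not, by itself, a reason to expect polynomial decay for other costs.

The slow decay cannot be avoided by updating a cleverly chosen set of edges in place of a ball.

\begin{corollary}[Cost of reoptimization]
\label{cor:reopt}
There are a family $\mathcal G$ of graphs with degrees at most $8$ and a constant $C$ with the following properties.
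\begin{enumerate}[(a)]
\item For uniform costs, all $G\in\mathcal G$, all $e$ and $b$, and all $\varepsilon\in(0,1)$, some vector within distance $\varepsilon$ of $x^\star(b+A\delta_e)$ differs from $x^\star(b)$ on at most $C\varepsilon^{-C}$ edges.
\item For every $Q>1$ there is $\vartheta>0$ such that the following holds for all sufficiently small $\varepsilon$. There are $G\in\mathcal G$, quadratic costs with condition number $Q$, and an edge $e$ such that, for all $b$, every vector within distance $\varepsilon$ of $x^\star(b+A\delta_e)$ differs from $x^\star(b)$ on at least $\exp(\varepsilon^{-\vartheta})$ edges.
\end{enumerate}
Distances are in the $\ell_2$-norm, and in neither part is the approximating vector required to satisfy the constraints exactly.
\end{corollary}

A local algorithm in the sense of \cite{RT} changes $x^\star(b)$ only on a subgraph $(V',E')$. The complexity analysis in \cite[Section 5.2]{RT} starts from the hypothesis that the resulting bias is bounded by a constant times a negative power of $|V'|$. By part (b), this hypothesis fails on $\mathcal G$ for every $Q>1$, however the subgraphs are chosen.

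\section{Conclusions}

Whether the correlation decays uniformly on a family of graphs does not depend on the bound imposed on the condition number of the costs. The rate does depend on it, and we have determined the worst possible loss for several standard rates. An extension of the decay theorem of \cite{RT} beyond expanders that preserves polynomial or exponential decay must therefore assume more than such decay for uniform costs.

Two questions remain. Our bounded-degree example for exponential decay needs a large decay length $\xi$, and we do not know whether sufficiently fast exponential decay always stays exponential. Our bounded-degree graphs also contain expanders, so they do not determine the worst loss on graphs of polynomial growth.

\appendix

\section{Stability of locality}
\label{app:upper}

Fix $G\in\mathcal G$, an edge $e$, and conductances $w\in[1/s,s]^E$. By \eqref{eq:sens} and scale invariance, it is enough to bound the current $\iota:=\iota_e^w$. Write $\iota=w\gamma$, where $\gamma=A^T\nu$ is the vector of potential drops. Since $A\iota=A\delta_e$,
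\begin{equation}
\Pi\gamma=\gamma,\qquad\Pi\iota=\Pi\delta_e.
\label{eq:kirchhoff}
\end{equation}
It follows that $\|\gamma\|^2/s\le\gamma^T\iota=\gamma_e\le\|\gamma\|$, so $\|\gamma\|\le s$. Define
$$
y:=\frac{\gamma+\iota}2,\qquad T(r):=\|y\|_{F(e,r)}.
$$
Entrywise, $|\iota|\le2|y|$ and $|y|\le s|\gamma|$. In particular $\|y\|\le Q$.

\begin{lemma}[One scale]
\label{lem:step}
For all integers $r,t\ge1$ and all $Y\subseteq B(e,r)$,
$$
T(r+t)\le q\,T(r)+\|y\|_{B(e,r)\setminus Y}+\big(1+2Q\sqrt{|Y|}\big)\,\omega_{\mathcal G}(t;1).
$$
\end{lemma}

\begin{proof}
Let $\mu:=(1-w)/(1+w)$. Then $|\mu_g|\le q$ for all $g$, and $\mu y=(\gamma-\iota)/2$. The matrix $S:=2\Pi-I$ is orthogonal. By \eqref{eq:kirchhoff}, $S(\gamma-\iota)=\gamma+\iota-2\Pi\delta_e$. This gives the fixed-point equation that underlies the scheme of \cite{EM}:
$$
y=\Pi\delta_e+S(\mu y)=\Pi\delta_e+S(\mu y\mathbf 1_{E\setminus Y})+\sum_{g\in Y}\mu_gy_g\,S\delta_g .
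$$
We bound the three terms on $F:=F(e,r+t)$. The first has norm at most $\omega_{\mathcal G}(t;1)$. The second has norm at most $q\|y\|_{E\setminus Y}\le qT(r)+\|y\|_{B(e,r)\setminus Y}$.

For $g\in Y$ and $g'\in F$ we have $d(g,g')\ge d(e,g')-d(e,g)-1\ge t$. Also $g\notin F$. Therefore $\|S\delta_g\|_F=2\|\Pi\delta_g\|_F\le2\omega_{\mathcal G}(t;1)$. Finally, $\sum_{g\in Y}|y_g|\le Q\sqrt{|Y|}$ by Cauchy--Schwarz.
\end{proof}

The next lemma replaces the degree bound. It starts from the familiar fact that at most one unit of current crosses each level of the potential, which is used for instance in \cite{KM}.

\begin{lemma}[Effective volume of a ball]
\label{lem:sparse}
For every integer $r\ge1$ there is $Y\subseteq B(e,r)$ with $\sqrt{|Y|}\le2^{4r2^r}$ and $\|y\|_{B(e,r)\setminus Y}\le2Q\,2^{-r}$.
\end{lemma}

\begin{proof}
Put $\bar\nu:=\nu/s$ and $\bar\gamma:=\gamma/s$. Then $\|\bar\gamma\|\le1$, and entrywise $|\bar\gamma|\le|\iota|$ and $|y|\le Q|\bar\gamma|$. Let $I_g$ be the open interval between the values of $\bar\nu$ at the endpoints of $g$. Its length is $|\bar\gamma_g|$.

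For any real $t$, the current on the boundary edges of $\{\bar\nu>t\}$ points outward, and its total is at most $1$. Hence $\sum_{g:t\in I_g}|\bar\gamma_g|\le1$. Integrating in $t$ gives, for every set of edges $Z$,
\begin{equation}
\sum_{g\in Z}\bar\gamma_g^2\le\operatorname{Leb}\Big(\bigcup_{g\in Z}I_g\Big).
\label{eq:levels}
\end{equation}

Let $\eta:=2^{-4r}$, $\tau_0:=1$ and $\tau_{i+1}:=\eta\tau_i^2$, so that $\tau_i=\eta^{2^i-1}$. At most $\tau_i^{-2}$ edges satisfy $|\bar\gamma_g|>\tau_i$. Let $P_i\subset\mathbb R$ be the set of values of $\bar\nu$ at the endpoints of these edges and of $e$. Then $|P_i|\le4\tau_i^{-2}$.

We claim that if a vertex $v$ is at distance $l$ from the set of endpoints of $e$, then $\bar\nu(v)$ is within $l\tau_{i+1}$ of $P_i$ for some $i\le l$. For $l=0$ take $i=0$. For $l\ge1$, let $v'$ be a neighbor of $v$ at distance $l-1$, and let $i\le l-1$ be an index that works for $v'$. If $|\bar\nu(v)-\bar\nu(v')|\le\tau_{i+1}$, the same index works for $v$. Otherwise $\bar\nu(v)\in P_{i+1}$, and $i+1$ works.

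Now let $Y:=\{g\in B(e,r):|\bar\gamma_g|>\tau_r\}$. Then $\sqrt{|Y|}\le1/\tau_r\le2^{4r2^r}$. An edge $g\in B(e,r)\setminus Y$ has an endpoint at distance at most $r-1$ from $e$. By the claim, $I_g$ lies within $r\tau_{i+1}$ of $P_i$ for some $i\le r-1$. By \eqref{eq:levels},
$$
\|\bar\gamma\|^2_{B(e,r)\setminus Y}\le\sum_{i=0}^{r-1}4\tau_i^{-2}\cdot2r\tau_{i+1}=8r^2\eta\le2\cdot4^{-r}.
$$
The bound on $y$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:step} with $r=r_j$ and $t=r_{j+1}-r_j$. If $\mathsf V(r)=k^r$, take $Y=B(e,r)$, which has at most $1+2\sum_{i=1}^r(k-1)^i\le2k^r$ elements. If $\mathsf V(r)=2^{16^r}$, take $Y$ from Lemma~\ref{lem:sparse} and note that $4r2^r+r\le16^r$. In both cases,
$$
T(r_{j+1})\le q\,T(r_j)+5QK\,2^{-r_j/2}.
$$
Since $T(r_0)\le Q$ and $r_i\ge2^i$, we obtain
$$
\|\iota\|_{F(e,r_j)}\le2T(r_j)\le2q^j\Big(Q+5QK\sum_{i\ge0}q^{-i-1}2^{-2^{i-1}}\Big),
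$$
and the series converges. If $\omega_{\mathcal G}(r;1)\to0$, a sequence $(r_j)$ that meets the hypotheses can be chosen recursively. This proves the first assertion as well.
\end{proof}

\section{Nested bridges}
\label{app:lower}

Fix $J\ge2$ and write $G:=G_J$. All implied constants in this appendix are absolute. A cell does not include the cells that its bridges carry. For a cell $\mathcal C$, let $\widehat{\mathcal C}$ be the union of $\mathcal C$ and the bridge, or root edge, that carries it. We use the same names for parts of $N$ and for their subdivisions in $H$.

\subsection{Distances and lifted currents}

\begin{lemma}[Distances]
\label{lem:dist}
If $\mathcal C$ has generation $j$, any two vertices of $G$ above $\widehat{\mathcal C}$ are at distance $O(\ell_j)$. If $j<J$, every vertex above a cell of generation $j+1$ is at distance at least $\ell_j$ from every vertex above the subdivided root edge.
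\end{lemma}

\begin{proof}
In $N$, every vertex of $\widehat{\mathcal C}$ reaches a non-leaf node of the tree of $\mathcal C$ along at most five edges of $\widehat{\mathcal C}$. From there it reaches the top of the tree along $O(\ell_j)$ edges between non-leaf nodes. The latter edges become paths of length $4$ in case I, and of length $2$ in case II. Every edge of $\widehat{\mathcal C}$ becomes a path of length $O(\ell_j)$. In case I this is because all masses in $\widehat{\mathcal C}$ are at most $4X_j^3=2^{6\ell_j+2}$. So $\widehat{\mathcal C}$ has diameter $O(\ell_j)$ in $H$.

A path in $H$ lifts to $G$ from any vertex above its starting point. Two vertices in the same fiber above $\widehat{\mathcal C}$ are at distance $O(\ell_j)$ in case I, and at most $2$ in case II. This proves the first statement.

The projection from $G$ to $H$ does not increase distances, and a path in $H$ from the root edge to a cell of generation $j+1$ contains a port of generation $j$. In case I this port has mass $2^{6\ell_j+2}$, all masses on the root edge equal $4$, and masses change by at most a factor $2$ along an edge. In case II the path must traverse a lead of generation $j$, which has length $2\ell_j$.
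\end{proof}

\begin{lemma}[Lifting]
\label{lem:lift}
Let $w$ be conductances on $G$ that take a constant value $w_{\bar g}$ on the bundle of each edge $\bar g$ of $H$. Give $\bar g$ the conductance $w_{\bar g}c_{\bar g}$, and let $\bar\iota$ be the unit current in $H$ between the endpoints of an edge $\bar e$. Then the average of $\iota_e^w$ over the bundle of $\bar e$ equals $\bar\iota_{\bar g}/c_{\bar g}$ on each edge of the bundle of $\bar g$, and it vanishes on edges inside fibers.
\end{lemma}

\begin{proof}
Extend the potential of $\bar\iota$ to $G$ by making it constant on fibers. It drives the flow described in the statement. If $v$ is an endpoint of $\bar g$, each vertex above $v$ lies on $c_{\bar g}/m(v)$ edges of the bundle of $\bar g$. So the net outflow at such a vertex is $1/m(v)$ times the net outflow of $\bar\iota$ at $v$. This is the average of $A\delta_e$ over the bundle of $\bar e$. The claim follows because a current is determined linearly by its net outflows.
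\end{proof}

\subsection{Uniform costs}

\begin{lemma}[Balanced bridges confine the current]
\label{lem:confine}
Give $H$ the conductances $c_{\bar g}$. Let $\bar e$ be an edge of $H$, and let $\mathcal C$ be its cell, or the cell of generation $1$ if $\bar e$ lies on the root edge. If $\bar e$ lies on a bridge that carries a cell $\mathcal C'$, put $U:=\widehat{\mathcal C}\cup\mathcal C'$. Otherwise put $U:=\widehat{\mathcal C}$. Then the unit current between the endpoints of $\bar e$ is supported on $U$.
\end{lemma}

\begin{proof}
Let $\nu$ be the potential of this unit current in the subnetwork $U$. The rest of $H$ splits into vertex-disjoint pieces, each of which meets $U$ in exactly two opposite corners of a bridge of $U$. If $\mathcal C$ has generation at least $2$, one piece is attached at the two junctions of the bridge that carries $\mathcal C$. Every other piece is a cell together with its descendants, attached at the two ports of a bridge.

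In each instance the bridge does not contain $\bar e$. Moreover, within $U$ each of the two corners is incident only to its two arms, and these have equal effective conductance. Hence $\nu$ has the same value at both corners, namely the mean of its values at the other two corners. Extend $\nu$ to each piece by this constant. No current flows outside $U$, so the extension is the potential of the unit current in $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $L:=AA^T$ be the Laplacian of $G$, and let $P$ be the orthogonal projection that averages a function on $V$ over each fiber. The symmetric matrix $L$ preserves the functions that are constant on fibers, so it commutes with $P$. Fix an edge $e$, and put $p:=A\delta_e$ and $p':=p-Pp$. Then
\begin{equation}
\Pi\delta_e=A^TL^+Pp+A^TL^+p'.
\label{eq:split}
\end{equation}

\textbf{First term.} If $e$ lies inside a fiber, then $Pp=0$. Otherwise $e$ belongs to the bundle of some $\bar e$, and $Pp=A\bar\delta$, where $\bar\delta$ is the average of $\delta_g$ over this bundle. The first term is then $\Pi\bar\delta$, and its norm is at most $\|\bar\delta\|=c_{\bar e}^{-1/2}$. By Lemmas~\ref{lem:lift} and \ref{lem:confine}, it is supported above $U$.

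Let $j$ be the generation of $\mathcal C'$ if $U=\widehat{\mathcal C}\cup\mathcal C'$, and that of $\mathcal C$ otherwise. Every edge of a cell of generation $j$, and of the bridge or root edge that carries it, has conductance at least $X_{j-1}$. Hence $c_{\bar e}^{-1/2}\le2^{-n_{j-1}}$. By Lemma~\ref{lem:dist}, the first term vanishes on $F(e,r)$ unless $r\le C_0\ell_j$, provided that $C_0$ is large enough. Its norm on $F(e,r)$ is therefore at most the maximum in (i).

\textbf{Second term, case II.} The edge $e$ meets exactly one fiber with more than one vertex. The vector $p'$ is supported on this fiber and sums to zero. All vertices of the fiber have the same two neighbors, so $Lp'=2p'$. Thus $A^TL^+p'=A^Tp'/2$, which vanishes on $F(e,r)$ for $r\ge2$. For $r=1$, (i) holds because $\|\Pi\delta_e\|\le1=2^{-n_0}$.

\textbf{Second term, case I.} We use polynomial approximation, as in \cite{DMS}. The degree bound gives $\|L\|\le16$, and the expanders in the fibers give $L\ge\lambda$ on the kernel of $P$. For $t\ge1$ let
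$$
R_t:=\frac1{16}\sum_{i=0}^{t-1}(I-L/16)^i .
$$
Then $\|R_t\|\le t$. Since $Pp'=0$ and $\|p'\|\le\sqrt2$, we also have $\|L^+p'-R_tp'\|\le\sqrt2\,\lambda^{-1}(1-\lambda/16)^t$.

Let $Z_t$ be the set of vertices at distance at least $t$ from both endpoints of $e$. On $Z_t$ we have $p'=-Pp$. If an endpoint $v$ of $e$ lies in a fiber of size $m$, then $P\delta_v$ has norm $m^{-1/2}$ and is supported within distance $O(\log m)$ of $v$. Hence $\|p'\|_{Z_t}\le2\cdot2^{-c_1t}$ for an absolute constant $c_1>0$. The values of $R_tp'$ on $Z_{2t}$ depend only on the values of $p'$ on $Z_t$. Consequently,
$$
\|A^TL^+p'\|_{F(e,2t)}\le4\|L^+p'\|_{Z_{2t}}\le8t\,2^{-c_1t}+4\sqrt2\,\lambda^{-1}(1-\lambda/16)^t .
$$
By \eqref{eq:split}, the second term also has total norm at most $2$. So its norm on $F(e,r)$ is at most $C_02^{-r/C_0}$ for all $r\ge1$, if $C_0$ is large enough.
\end{proof}

\subsection{Unbalanced bridges}

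Let $s>1$. To \emph{unbalance} a bridge $zuz'u'$ with junctions $z,z'$ is to multiply the conductances of $zu$ and $z'u'$ by $s$, and those of $uz'$ and $u'z$ by $1/s$. The following classical computation explains why $q$ appears in the lower bound.

\begin{lemma}[One bridge]
\label{lem:bridge}
Unbalance a bridge with unit arms, and connect its ports by a load of conductance $\zeta>0$. The effective conductance between its junctions lies between $1$ and $\zeta$. When a voltage is applied to the junctions, the load dissipates at least a fraction $q^2/\max\{\zeta,1/\zeta\}$ of the energy.
\end{lemma}

\begin{proof}
Put $\kappa:=(s+1/s)/2$, so that $(s-1/s)/2=\sqrt{\kappa^2-1}$ and $(\kappa-1)/(\kappa+1)=q^2$. Give the junctions the potentials $\pm1/2$. By symmetry the ports have potentials $\pm t/2$, and Kirchhoff's law at $u$ reads
$$
\frac{s(1-t)}2=\frac{1+t}{2s}+\zeta t .
$$
Hence $t=\sqrt{\kappa^2-1}/(\kappa+\zeta)$. The effective conductance is
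$$
\frac{s(1-t)}2+\frac{1+t}{2s}=\frac{1+\kappa\zeta}{\kappa+\zeta}=1+\frac{\kappa-1}{\kappa+\zeta}(\zeta-1),
$$
which lies between $1$ and $\zeta$. The energy in the load is $\zeta t^2$, so its share is
$$
\frac{\zeta(\kappa^2-1)}{(\kappa+\zeta)(1+\kappa\zeta)}=\frac{\kappa^2-1}{1+\kappa^2+\kappa(\zeta+1/\zeta)}\ge\frac{\kappa^2-1}{(1+\kappa)^2\max\{\zeta,1/\zeta\}} .
$$
This is the stated fraction.
\end{proof}

Now unbalance all bridges of generations $1,\ldots,J-1$. Each edge of $N$ thus receives a \emph{multiplier} in $\{1/s,1,s\}$, which we apply to all edges of its path in $H$. Fix an edge $\bar e$ of $H$ on the subdivided root edge.

\begin{lemma}[Energy in the last generation]
\label{lem:energy}
In the unbalanced network $H$, the unit current between the endpoints of $\bar e$ dissipates energy at least $c_0^2q^{2(J-1)}$ in the cells of generation $J$, for an absolute constant $c_0>0$.
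\end{lemma}

\begin{proof}
Subdivision preserves effective conductances and energies, so within cells we may work in $N$. Consider a cell of generation $j$ together with all its descendants. Define the following effective conductances:
\begin{itemize}
\item $\beta_jX_j^2$, between the junctions of one bridge with everything that it carries;
\item $\chi_jX_{j-1}^2$, between $z_0$ and $z_M$;
\item $\zeta_jX_{j-1}^2$, between the terminals.
\end{itemize}
The chain with its descendants, but without the tree, has conductance $\beta_jX_{j-1}^2$. Hence $\chi_j\ge\beta_j$.

For an upper bound we use Dirichlet's principle. Give $z_i$ the potential $i/M$, extend harmonically inside the loaded bridges, and give each node of the tree the right endpoint of its interval. There are $2^{t_{l+1}}$ edges between depths $l$ and $l+1$, each with a drop of at most $2^{-t_l}$. In both cases $t_{l+1}\le3t_l/2+1$, so the energy in the tree is at most
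$$
X_{j-1}\sum_l2^{t_{l+1}-2t_l}\le X_{j-1}\sum_{t\ge0}2^{1-t/2}\le7X_{j-1}.
$$
The two leads have total resistance $2X_{j-1}^{-3}$. With $\epsilon_j:=7\cdot4^{1-j}\ge7/X_{j-1}$, we conclude that
$$
\beta_j\le\chi_j\le\beta_j+\epsilon_j,\qquad
\frac1{\chi_j}\le\frac1{\zeta_j}\le\frac1{\chi_j}+\epsilon_j .
$$
We have $\beta_J=1$, and for $j<J$ Lemma~\ref{lem:bridge} shows that $\beta_j$ lies between $1$ and $\zeta_{j+1}$. Put $\Lambda_j:=1+\sum_{i\ge j}\epsilon_i$. Downward induction on $j$ gives
$$
\beta_j\in[\Lambda_{j+1}^{-1},\Lambda_{j+1}],\qquad\chi_j,\zeta_j\in[\Lambda_j^{-1},\Lambda_j].
$$

Let $\mathcal E_j$ be the energy that the current dissipates in generations $j,\ldots,J$. A cell of generation $j<J$, with its descendants, is driven only through its terminals. A fraction $\zeta_j/\chi_j\ge\Lambda_j^{-2}$ of its energy lies outside its two leads. By Dirichlet's principle applied to the chain, at least a fraction $\beta_j/\chi_j\ge\Lambda_j^{-2}$ of that part lies in the loaded bridges. Each loaded bridge is driven only through its junctions. By Lemma~\ref{lem:bridge}, it passes at least a fraction $q^2/\Lambda_j$ of its energy to its load. Hence
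$$
\mathcal E_{j+1}\ge q^2\Lambda_j^{-5}\,\mathcal E_j .
$$

The root edge has total resistance $1$, and $c_{\bar e}\le4$. So the current through the first cell is $c_{\bar e}^{-1}/(1+1/\zeta_1)\ge1/(4+4\Lambda_1)$, and $\mathcal E_1\ge\Lambda_1^{-1}(4+4\Lambda_1)^{-2}$. The lemma follows because $\prod_{j\ge1}\Lambda_j$ is a finite absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii) and (iii)]
Take $J=j+1$. Let $w$ be any conductances on $G$ that equal, on each bundle, the corresponding multiplier. Let $\tilde\iota$ be the average of $\iota_e^w$ over the bundle of $\bar e$, which has at most four edges. Let $E_J$ be the set of bundle edges above the cells of generation $J$. By Lemma~\ref{lem:lift}, $\tilde\iota$ dissipates on each bundle the energy that $\bar\iota$ dissipates on the edge below it. Since $w_g\le s$ on bundles, Lemma~\ref{lem:energy} gives
\begin{equation}
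\|\tilde\iota\|_{E_J}^2\ge\frac1s\sum_{g\in E_J}\frac{\tilde\iota_g^{\,2}}{w_g}\ge\frac{c_0^2}{s}\Big(\frac{s-1}{s+1}\Big)^{2j}.
\label{eq:far}
\end{equation}

\textbf{Part (ii).} Let $1<Q'<Q$, and use the construction with $s=\sqrt{Q'}$. The range of $h''$ is an interval whose endpoints have ratio $Q$. So there are real numbers $a_{1/s},a_1,a_s$ with $h''(a_\rho)=h''(a_1)/\rho$ for $\rho\in\{1/s,1,s\}$.

Define a flow $x$ and a potential $\nu$ on $G$ as follows. Above an edge of $N$ with multiplier $\rho$, put $x_g:=a_\rho$ on all bundles and $\nu:=h'(a_\rho)$ on all odd fibers. This is consistent because each odd vertex of $H$ lies on exactly one subdivided edge. Put $\nu:=0$ on even fibers. On edges inside fibers, let $x_g$ be the zero of $h'$.

Bundles are oriented from odd to even fibers, so $h'(x_g)=(A^T\nu)_g$ for every edge $g$. These are the optimality conditions, and therefore $x=x^\star(b)$ for $b:=Ax$. After rescaling by $h''(a_1)$, the conductances in \eqref{eq:sens} equal the multipliers on all bundles. Thus \eqref{eq:far} applies, and by the triangle inequality some edge $e$ in the bundle of $\bar e$ satisfies $\|\nabla_ex^\star(b)\|_{E_J}\ge\|\tilde\iota\|_{E_J}$. By Lemma~\ref{lem:dist}, $E_J\subseteq F(e,\ell_j)$. Letting $Q'\uparrow Q$ proves (ii).

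\textbf{Part (iii).} Take $s=\sqrt Q$, $w_g=1$ inside fibers, and $f_g(x)=x^2/(2w_g)$. Then $\nabla_ex^\star(b)=\iota^w_e$ for all $b$. A unit current is at most $1$ in absolute value on every edge, and each bundle in $E_J$ has at least $X_j$ edges. So $|\tilde\iota_g|\le4^{-n_j}$ on $E_J$.

For each $e$ in the bundle of $\bar e$, choose a set $Y_e$ of at most $m$ edges that minimizes $\|\iota_e^w\|_{E\setminus Y_e}$. Their union $Y'$ has at most $4m$ elements, and
$$
\max_e\|\iota^w_e\|_{E\setminus Y_e}\ge\|\tilde\iota\|_{E_J\setminus Y'}\ge\|\tilde\iota\|_{E_J}-2\sqrt m\,4^{-n_j}.
$$
Together with \eqref{eq:far}, this proves (iii).
\end{proof}

\section{Sharp rates and localized algorithms}
\label{app:rates}

\begin{lemma}[Counting scales]
\label{lem:growth}
Let $x_j\to\infty$ and $0<\sigma<1$.
\begin{enumerate}[(1)]
\item If $\log x_{j+1}\asymp x_j$, then $j=\log^*x_j+O(1)$.
\item If $\log\log x_{j+1}\asymp x_j$, then $j=\frac12\log^*x_j+O(1)$.
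\item If $x_{j+1}\asymp x_j^{1/\sigma}$, then $j=\log\log x_j/\log(1/\sigma)+O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), suppose that $2^{cx_j}\le x_{j+1}\le2^{Cx_j}$ for large $j$. Then $u_j:=cx_j/2$ eventually satisfies $u_{j+1}\ge2^{u_j}$, and $v_j:=2Cx_j$ eventually satisfies $v_{j+1}\le2^{v_j}$. A constant factor changes $\log^*$ by $O(1)$, so (1) follows. For (2), apply (1) to the sequence $\ldots,x_j,\log x_{j+1},x_{j+1},\ldots$.

For (3), we have $\log x_{j+1}=\sigma^{-1}\log x_j+O(1)$. For a large constant $C$, the sequence $\sigma^j(\log x_j-C)$ is therefore eventually positive and non-decreasing, while $\sigma^j(\log x_j+C)$ is eventually non-increasing. Hence $\log x_j\asymp\sigma^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Define $\psi$ by $\varphi(\psi(n))=2^{-n}$. In the three rows, $\psi(n)$ equals $2^{n/a}$, $n^{1/\sigma}$ and $\xi n$, respectively.

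\textbf{Upper bounds.} Let $\mathsf V(r)=k^r$ for the middle column and $\mathsf V(r)=2^{16^r}$ for the last one. Put
$$
r_0:=1,\qquad r_{j+1}:=r_j+\max\{r_j,\lceil\psi(\log\mathsf V(r_j))\rceil\}.
$$
Theorem~\ref{thm:upper} applies, and it gives $\omega_{\mathcal G}(r;Q)=O(q^j)$ for $r_j\le r<r_{j+1}$.

\textbf{Lower bounds.} Use Theorem~\ref{thm:lower}, in case I for the middle column and in case II for the last one, with
$$
\ell_{j+1}:=\lfloor\psi(n_j)/C_0\rfloor .
$$
If $\ell_1$ is large enough, then $\ell_{j+1}\ge2\ell_j$ for all $j$. For the entry $r^{-\theta}$ this uses $\xi\ge4C_0$.

For $r>C_0\ell_1$, every index $j$ in the maximum in Theorem~\ref{thm:lower}(i) is at least $2$. It then satisfies $r\le C_0\ell_j\le\psi(n_{j-1})$, so $2^{-n_{j-1}}\le\varphi(r)$. In case I the term $C_02^{-r/C_0}$ is also $O(\varphi(r))$. Hence $\omega_{\mathcal G}(r;1)=O(\varphi(r))$. By Theorem~\ref{thm:lower}(ii), $\omega_{\mathcal G}(r;h)=\Omega(q^j)$ for $\ell_j\le r<\ell_{j+1}$.

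\textbf{Number of scales.} It remains to express $j$ in terms of $r$. In five of the six cases, both $(r_j)$ and $(\ell_j)$ satisfy the same hypothesis of Lemma~\ref{lem:growth}. In the middle column this is (1) for the first row and (3) for the second. In the last column it is (2) for the first row and (1) for the other two. In each of these cases the lemma shows that $q^j$ is within a constant factor of $\Phi(r)$.

In the sixth case, $r_{j+1}\le(3\xi\log k)\,r_j$ and $\ell_{j+1}\ge\frac{\xi}{2C_0}\ell_j$. So $r<r_{j+1}$ implies $j\ge\log r/\log(3\xi\log k)-1$, and $r\ge\ell_j$ implies $j\le\log r/\log(\xi/(2C_0))+1$. This gives the two stated values of $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reopt}]
Take the family constructed above for the entry $r^{-\theta}$, with $\xi=4C_0$.

For quadratic costs, and in particular for uniform costs, $x^\star(b+A\delta_e)-x^\star(b)=\nabla_ex^\star(b)$. For (a), add to $x^\star(b)$ the restriction of $\Pi\delta_e$ to $B(e,r)$, with $r=\xi\log(1/\varepsilon)+O(1)$. The error is at most $\varepsilon$, and at most $2\cdot8^r=O(\varepsilon^{-3\xi})$ edges are changed.

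For (b), let $j$ be the largest integer with $c_0Q^{-1/4}q^j\ge3\varepsilon$. Then $j=\log(1/\varepsilon)/\log(1/q)+O(1)$, with a constant that depends on $Q$. For small $\varepsilon$ it follows that
$$
n_j\ge2^{j-1}\ge\varepsilon^{-\vartheta},\qquad\vartheta:=\frac1{2\log(1/q)}.
$$
Apply Theorem~\ref{thm:lower}(iii) with $m=4^{n_j}\ge\exp(\varepsilon^{-\vartheta})$. Any vector that differs from $x^\star(b)$ on at most $m$ edges is at distance at least $3\varepsilon-2\cdot2^{-n_j}$ from $x^\star(b+A\delta_e)$. This exceeds $\varepsilon$ once $\varepsilon$ is small enough.
\end{proof}

\end{document}
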